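# Inference for Low-rank Treatment Effects without Exogeneity or Observed Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies heterogeneous treatment effects in a large panel where treatment may be correlated with the outcome shock of the same cell, and no instrument is observed. Suppose first that the mean potential outcome matrices have fixed rank and that the two arms share a shock. We give a condition on the unknown propensity function that is necessary and sufficient for consistent estimation over this class. Probit or logit selection with one continuous interactive factor satisfies it. Under this condition, strong factors, row and column rank conditions, independent sub-Gaussian shocks and locally dependent treatments, a polynomial-time estimator is asymptotically normal for nondegenerate individual and group effects. It needs no sample splitting, and its variance has the same order as under random assignment. It is efficient when cells are independent and homoskedastic. We then allow selection on gains. In a smooth nonparametric panel with $d$ latent unit characteristics, marginal treatment effects can be estimated consistently in mean square if propensities vary in $2d+1$ dimensions, whereas $2d$ dimensions do not always suffice.

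## 1 Introduction

Matrix completion is now a common way to impute counterfactual outcomes in panel data. Choi, Kwon and Liao (2023), henceforth CKL, give confidence intervals for individual and group treatment effects in the model

$$y_{it}^{(\iota)}=M_{it}^{(\iota)}+\varepsilon_{it},\qquad \iota\in\{0,1\},\quad i\le N,\ t\le T. \tag{1.1}$$

The matrices $M^{(0)}$ and $M^{(1)}$ are close to low rank. One observes the treatment $\Upsilon_{it}$ and the outcome $y_{it}=y_{it}^{(\Upsilon_{it})}$, and the object of interest is $\Gamma=M^{(1)}-M^{(0)}$.

Their theory requires treatment to be independent of the shocks. In their study of federal grants, CKL doubt this assumption and therefore decline to read their estimates causally. If units select on $\varepsilon_{it}$, the observed entries of arm $\iota$ have mean $M^{(\iota)}_{it}+\mathbb E[\varepsilon_{it}\mid\Upsilon_{it}=\iota]$. Completing each arm separately then aims at the wrong matrix.

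We ask when the same inference is possible without exogeneity. We start from a feature of (1.1) that separate completion does not use. The two observation patterns are complementary, so every shock appears in the data exactly once. At the true parameters, the residuals of the two arms form a complete, unselected noise matrix. Its operator norm is small however treatment was assigned.

The procedure has three parts.

1. Find a low-rank pair whose joint residual has small operator norm.
2. Smooth the treatment matrix spectrally, and use the result as an instrument to refine that pair.
3. Run one instrumental variable (IV) regression for each period, then one for each unit.

Every part uses the full sample.

### 1.1 Relation to the literature

Entrywise inference under random sampling was developed by Chen et al. (2019), Xia and Yuan (2021), Chernozhukov et al. (2023) and CKL. Following Athey et al. (2021), other work allows structured assignment or selection on latent factors, including Bai and Ng (2021), Choi and Yuan (2024), Abadie et al. (2024), Deaner et al. (2026) and Chen et al. (2026). These papers exclude selection on the idiosyncratic shock. Farias et al. (2021) allow assignment to depend on past observations. Jin et al. (2022) and Li et al. (2024) obtain completion rates when missingness depends on realized values, using a parametric family for the entries.

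Our contributions relative to this work are as follows.

1. For fixed rank, we characterize the continuous propensity functions under which $\Gamma$ can be estimated consistently with endogenous treatment (Theorem 3.1).
2. Under that identification condition, strong factors, rank conditions and local dependence, we prove a uniform linear expansion and a feasible central limit theorem (Theorems 3.3 and 3.4). To our knowledge, this is the first entrywise inference that allows unrestricted dependence between a cell's treatment and its shock without an observed instrument. The variance is efficient for independent homoskedastic cells (Theorem 3.5).
3. In a smooth nonparametric model that allows selection on gains, we show that $2d+1$ dimensions of variation in propensities give consistency, and that $2d$ may not (Theorem 4.1). The normal limit extends to selection on gains when the model is low rank in a known basis and the propensity matrix has fixed rank (Theorem 4.2).

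Our limit theory takes the rank as fixed and known, whereas CKL let it grow slowly.

Several ingredients have precedents. Bai and Ng (2010) use common components of endogenous regressors as instruments for a finite-dimensional slope. Gao and Wang (2023) use a nonlinear propensity score in observed covariates as an instrument, and Chamberlain (1987) gives the optimal instruments for conditional moment restrictions. Franguridi and Moon (2021) propose minimizing the operator norm of a matrix of moments. Local IV is due to Heckman and Vytlacil (1999). Our instrument is regularized in the spirit of Carrasco (2012), and our initial search adapts the regularity method of Frieze and Kannan (1999). The last two regressions are IV versions of the two least squares steps of CKL.

Section 2 gives the model and the estimator, Section 3 the asymptotic results, and Section 4 the results on selection on gains. Section 5 concludes. Proofs are in the Appendix.

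**Notation.** Let $m=\min(N,T)\to\infty$ and $n=\max(N,T)$. The operator norm, Frobenius norm and $k$th singular value are $\|A\|$, $\|A\|_F$ and $\psi_k(A)$, and $\circ$ is the entrywise product. For $N\times T$ matrices put

$$|A|_{op}=\|A\|/\sqrt{NT},\qquad |A|_2=\|A\|_F/\sqrt{NT},\qquad |A|_\infty=\max_{i,t}|A_{it}|.$$

For tuples of matrices, Frobenius norms are combined in squares and the other norms by a maximum. For vectors $x_i$ and $z_t$, let $\|x\|_N^2=N^{-1}\sum_i\|x_i\|^2$ and $\|z\|_T^2=T^{-1}\sum_t\|z_t\|^2$. Constants $c,C$ do not depend on $N,T$.

We write $X\prec a$, or $X=O_\prec(a)$, if for every $C_1$ there is $C_2$ such that $\mathbb P(|X|>(\log n)^{C_2}a)\le n^{-C_1}$ for large $n$, with constants uniform over any indices. This relation is preserved by maxima over polynomially many indices.

## 2 Model and Estimation

All latent characteristics are treated as fixed. Let $P=\mathbb E\Upsilon$, $V=\Upsilon-P$ and $\mathcal E=[\varepsilon_{it}]$, with $\mathbb E\mathcal E=0$.

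**Assumption 2.1 (Selection).** There are compact metric spaces $\mathbb U,\mathbb V$, a continuous function $p:\mathbb U\times\mathbb V\to(c_0,1-c_0)$, and types $u_i,v_t$ such that $\max_{i,t}|P_{it}-p(u_i,v_t)|\to0$. The empirical laws of the $u_i$ and of the $v_t$ converge weakly to laws $\mu$ and $\nu$ with full support.

Only $c_0>0$ is known. The types may include the loadings and factors of the outcome equation.

In Sections 2 and 3, model (1.1) holds with $M^{(\iota)}=\beta^{(\iota)}F^{(\iota)\prime}$. The factor matrices have $K$ columns and rows of norm at most $L$, where $K$ and $L$ are known constants. Let $\Theta$ be the set of all such pairs $M=(M^{(0)},M^{(1)})$. Stack the loadings of the two arms in $\theta_i\in\mathbb R^{2K}$ and the factors in $f_t\in\mathbb R^{2K}$. Define

$$D(q)=\operatorname{diag}\big((1-q)I_K,\ qI_K\big),\qquad \mathcal L_QA=(1-Q)\circ A^{(0)}+Q\circ A^{(1)}.$$

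The data satisfy

$$Y=\mathcal L_\Upsilon M+\mathcal E,\qquad\text{that is,}\qquad y_{it}=\theta_i'D(\Upsilon_{it})f_t+\varepsilon_{it}. \tag{2.1}$$

Only (2.1) is used. The arms may therefore have different mean-zero shocks, provided their difference is uncorrelated with $\Upsilon_{it}$.

### 2.1 Operator norm estimation and the instrument

The basic estimator is

$$\check M\in\arg\min_{A\in\Theta}\ |Y-\mathcal L_\Upsilon A|_{op}. \tag{2.2}$$

To construct the instrument, let $I_0=[c_0/2,1-c_0/2]$. Fix $\chi:\mathbb R\to I_0$ with two bounded derivatives and with $\chi(q)=q$ on $[c_0,1-c_0]$. With $\alpha=1/\log m$, put

$$\widetilde P=\Upsilon(\Upsilon'\Upsilon+\alpha NT\,I)^{-1}\Upsilon'\Upsilon,\qquad \widehat P_{it}=\chi(\widetilde P_{it}). \tag{2.3}$$

This needs neither a link function nor the dimension of the types.

### 2.2 Estimation procedure

For a pair $A$ of rank-$K$ matrices, let $\mathbb T_A$ be the tangent space at $A$ to the set of such pairs. Let $\mathcal P_A$ be the orthogonal projection onto it. We write $\mathbb T,\mathcal P$ when $A=M$.

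**Algorithm 1.**

**Step 1.** Put $\eta=(\log\log m)^{-1/3}$. Let $Y_\eta,\Upsilon_\eta$ be best approximations of $Y,\Upsilon$ of rank $\lceil\eta^{-2}\rceil$. Choose greedily a maximal $\eta\sqrt T$-separated set of rows of $[Y_\eta,\Upsilon_\eta]$, and group units by their nearest chosen row. Group periods in the same way, using $[Y_\eta',\Upsilon_\eta']$ and radius $\eta\sqrt N$. Let $A$ minimize the criterion in (2.2) over pairs whose factor rows are constant on groups and lie in a fixed $\eta$-net, of size at most $(C/\eta)^K$, of the ball of radius $L$.

**Step 2.** Repeat the following $\lceil\log_2m\rceil$ times. Compute

$$\Delta_A=\arg\min_{\Delta\in\mathbb T_A}\|Y-\mathcal L_\Upsilon A-\mathcal L_{\widehat P}\Delta\|_F,$$

and replace $A$ by the best rank-$K$ approximation of $A+\Delta_A$ in each arm.

**Step 3.** Let $\widetilde\theta_i$ stack the $i$th rows of the two left singular vector matrices of the resulting pair. For each $t$, compute

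$$\widehat f_t=\Big(\sum_iD(\widehat P_{it})\widetilde\theta_i\widetilde\theta_i'D(\Upsilon_{it})\Big)^{-1}\sum_iD(\widehat P_{it})\widetilde\theta_iy_{it}.$$

**Step 4.** For each $i$, compute

$$\widehat\theta_i=\Big(\sum_tD(\widehat P_{it})\widehat f_t\widehat f_t'D(\Upsilon_{it})\Big)^{-1}\sum_tD(\widehat P_{it})\widehat f_ty_{it}.$$

**Step 5.** Let $\widehat M$ be the pair with factors $(\widehat\theta,\widehat f)$, and let $\widehat\Gamma=\widehat M^{(1)}-\widehat M^{(0)}$.

### 2.3 Discussion of the main idea

For a candidate $A=M+\Delta$, the residual is

$$Y-\mathcal L_\Upsilon A=\mathcal E-V\circ(\Delta^{(1)}-\Delta^{(0)})-\mathcal L_P\Delta .$$

Least squares is biased because it can use the second term to cancel part of the first. Both terms are small in operator norm, so (2.2) responds only to $\mathcal L_P\Delta$. This last matrix vanishes exactly when $-\Delta^{(0)}$ equals $\Delta^{(1)}$ multiplied entrywise by the odds of treatment. Identification thus depends on whether the odds can be written as a ratio of two low-rank matrices.

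Inference faces a second difficulty. The instrument is built from $\Upsilon$ and is correlated with $\mathcal E$. However, each cell has weight of order $1/m$, up to logarithms, in the instrument and in the linearized estimator. We use this to show that the linearized estimator solves every row and column equation up to $O_\prec(1/m)$. The algorithm then contracts towards it, and no leave-one-out sequence is needed.

## 3 Asymptotic Results

### 3.1 Identification and convergence rate

**Condition I.** Let $\delta^{(\iota)}(u,v)=x^{(\iota)}(u)'z^{(\iota)}(v)$, $\iota=0,1$, for bounded measurable maps into $\mathbb R^{2K}$. If $(1-p)\delta^{(0)}+p\delta^{(1)}=0$ almost everywhere for $\mu\otimes\nu$, then $\delta^{(0)}=\delta^{(1)}=0$ almost everywhere.

**Assumption 3.1 (Strong factors and relevance).** For both arms, $\psi_K(M^{(\iota)})\ge c\sqrt{NT}$. For all $i$ and $t$,

$$\frac1T\sum_sD(P_{is})f_sf_s'D(P_{is})\succeq cI,\qquad \frac1N\sum_jD(P_{jt})\theta_j\theta_j'D(P_{jt})\succeq cI.$$

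The two displayed inequalities are the usual IV rank conditions for one unit when the factors are known, and for one period when the loadings are known.

**Theorem 3.1.** Suppose Assumption 2.1 holds.

(i) If Condition I holds and $|\mathcal E|_{op}+|V|_{op}=o_P(1)$, then $|\check M-M|_2=o_P(1)$ for every sequence $M\in\Theta$.

(ii) If Condition I fails, no estimator is consistent over $\Theta$. More precisely, for almost every i.i.d. draw of types from $\mu$ and $\nu$, there are two models in $\Theta$ with independent sub-Gaussian cells and the same law of $(Y,\Upsilon)$, whose effect matrices satisfy $\lim|\Gamma-\widetilde\Gamma|_2>0$.

(iii) If Condition I and Assumption 3.1 hold, then for large $m$, every realization and every $A\in\Theta$,

$$|A-M|_2\le C\big(|Y-\mathcal L_\Upsilon A|_{op}+|\mathcal E|_{op}+|V|_{op}\big). \tag{3.1}$$

In particular, $|\check M-M|_2\le C(|\mathcal E|_{op}+|V|_{op})$.

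Part (iii) gives the rate $m^{-1/2}$ whenever each of the two noise matrices has operator norm $O_P(\sqrt n)$. Their joint law is unrestricted.

Call $p$ **$r$-rich** if, for $\nu^r$-almost every $(v_1,\dots,v_r)$, the vector $(p(u,v_1),\dots,p(u,v_r))$ has a Lebesgue density when $u\sim\mu$. For example, $p=\Lambda(u'v)$ is $r$-rich when $u,v\in\mathbb R^r$ have densities and the link $\Lambda$ has a positive continuous derivative.

**Proposition 3.2.** (i) Condition I holds if $p$ is $(4K+1)$-rich.

(ii) Write $u=(\bar u,a)$ and $v=(\bar v,b)$, where the scalars $a,b$ have conditional densities given $\bar u,\bar v$. Let $\omega$ be continuous. Condition I holds for every $K$ if $p=\Lambda(\omega(\bar u,\bar v)+ab)$ with the probit or logit link. The same is true if $p=\Phi(\omega(\bar u,\bar v)+a+b)$.

Part (i) uses no functional form, and part (ii) uses no excluded latent variable. For instance, let the types be uniform on $[1,2]$, with $P_{it}=\Phi(u_iv_t)$ and $M^{(\iota)}_{it}=(1+\iota)u_iv_t$. Condition I holds. So does Assumption 3.1, by compactness and because $p$ is nonconstant in each argument.

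Condition I fails in the design $P_{it}=p_i$ of CKL, as $\delta^{(0)}=-p$ and $\delta^{(1)}=1-p$ show. In that design, exogeneity cannot simply be dropped. The condition also fails for the logit model with only additive effects.

### 3.2 Inferential theory

**Assumption 3.2 (Shocks and dependence).** (i) The $\varepsilon_{it}$ are independent and uniformly sub-Gaussian, with variances $\sigma_{it}^2\ge c$. (ii) There is a graph on the cells, of maximum degree $\vartheta\le(\log n)^C$, such that the families of pairs $(\varepsilon_{it},\Upsilon_{it})$ on any two disjoint sets with no connecting edge are independent. (iii) $\log n=O(\log m)$.

The graph is unknown. Treatment may depend arbitrarily on the shock of its own cell. It may also respond to recent shocks and to those of a few neighbors, or stay fixed for several periods.

**Theorem 3.3 (Uniform expansion).** Suppose Condition I and Assumptions 2.1, 3.1 and 3.2 hold. There is a nonrandom linear map $\mathcal K$, given in (D.1), such that

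$$|\widehat M-M-\mathcal K\mathcal E|_\infty\prec m^{-1},\qquad |\widehat M-M|_\infty\prec m^{-1/2}.$$

With probability tending to one, Algorithm 1 uses polynomially many arithmetic operations and singular value decompositions.

Let $\mathcal G$ be a nonrandom set of cells, and let $w$ be its indicator matrix divided by $|\mathcal G|$. Put $W=(-w,w)$. The group effect is $\tau=\langle W,M\rangle$, and its estimate is $\widehat\tau=\langle W,\widehat M\rangle$. With $*$ denoting the adjoint, define

$$H=\mathcal P\mathcal L_P^*\mathcal L_P\mathcal P,\qquad \ell=\mathcal L_PH^{-1}\mathcal PW,\qquad \mathcal V_{\mathcal G}=\sum_{i,t}\ell_{it}^2\sigma_{it}^2,\qquad s_{\mathcal G}=\|\mathcal PW\|_F .$$

The feasible versions are

$$\widehat H_A=\mathcal P_A\mathcal L_{\widehat P}^*\mathcal L_{\widehat P}\mathcal P_A,\qquad \widehat\ell=\mathcal L_{\widehat P}\widehat H_{\widehat M}^{-1}\mathcal P_{\widehat M}W,\qquad \widehat{\mathcal V}_{\mathcal G}=\big\|\widehat\ell\circ(Y-\mathcal L_\Upsilon\widehat M)\big\|_F^2 .$$

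Inverses are taken on the corresponding tangent spaces.

**Theorem 3.4 (Feasible CLT).** Under the assumptions of Theorem 3.3, suppose $s_{\mathcal G}\ge m^{-1+a}$ for some $a>0$. Then $\mathcal V_{\mathcal G}\asymp s_{\mathcal G}^2$, $\widehat{\mathcal V}_{\mathcal G}/\mathcal V_{\mathcal G}\to1$ in probability, and

$$\widehat{\mathcal V}_{\mathcal G}^{-1/2}\Big(\frac1{|\mathcal G|}\sum_{(i,t)\in\mathcal G}\widehat\Gamma_{it}-\frac1{|\mathcal G|}\sum_{(i,t)\in\mathcal G}\Gamma_{it}\Big)\xrightarrow{D}\mathcal N(0,1).$$

For a block $\mathcal G=\mathcal I\times\mathcal T$, projecting $w$ on the loading and factor spaces gives

$$s_{\mathcal G}^2\asymp\frac{\|\bar\theta_{\mathcal I}\|^2}{N|\mathcal T|}+\frac{\|\bar f_{\mathcal T}\|^2}{T|\mathcal I|},$$

where the bars denote group averages. This is the order of the variance in CKL, so endogeneity costs only a constant factor.

If $N\asymp T$ and these averages stay away from zero, the theorem covers single cells, unit averages, period averages, and all blocks with $\min(|\mathcal I|,|\mathcal T|)\le N^{1-c}$. For the whole-panel average, Theorem 3.3 gives error $O_\prec(1/m)$, but we do not obtain a limit law.

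### 3.3 Semiparametric efficiency

The next bound refers to the model defined by our assumptions. That model imposes neither homoskedasticity nor any restriction linking the two arms.

**Theorem 3.5.** Suppose the assumptions of Theorem 3.4 hold. Under the true law $\mathbb P_0$, let the cells be independent, let $\sigma_{it}^2=\sigma^2$, and let the factor rows have norm at most $L/2$. There are laws $\mathbb P_h$, $h\in\mathbb R$, with group effects $\tau_h$, each satisfying Assumptions 2.1, 3.1 and 3.2 for large $m$, such that every estimator $\widetilde\tau$ obeys

$$\sup_{\mathcal F\subset\mathbb R\text{ finite}}\ \liminf_{m\to\infty}\ \max_{h\in\mathcal F}\ \frac{\mathbb E_h(\widetilde\tau-\tau_h)^2}{\mathcal V_{\mathcal G}}\ge1 .$$

Moreover, $\mathcal V_{\mathcal G}^{-1/2}(\widehat\tau-\tau_h)\xrightarrow{D}\mathcal N(0,1)$ under each $\mathbb P_h$.

## 4 Applications to Selection on Gains

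Units may select on their idiosyncratic gain as well as on the level of their outcome. Let $\Upsilon_{it}=1\{U_{it}\le P_{it}\}$ with $U_{it}$ uniform. Suppose $\mathbb E[y_{it}^{(\iota)}\mid U_{it}=s]=g_t^{(\iota)}(\zeta_i,s)$ for a latent state $\zeta_i\in\mathbb R^d$. Put

$$h_t(\zeta,q)=\int_0^qg_t^{(1)}(\zeta,s)\,ds+\int_q^1g_t^{(0)}(\zeta,s)\,ds .$$

Then

$$\mathbb Ey_{it}=h_t(\zeta_i,P_{it}),\qquad M_{it}^{(\iota)}=h_t(\zeta_i,\iota),\qquad \mathrm{MTE}_{it}=\partial_qh_t(\zeta_i,P_{it}), \tag{4.1}$$

where $\mathrm{MTE}_{it}$ is the marginal treatment effect at the cell's own margin. Only (4.1) is used below.

The nonparametric model of CKL, in which $M^{(\iota)}_{it}=h_t^{(\iota)}(\zeta_i)$ in (1.1), satisfies (4.1) under any assignment rule. In that case $h_t=(1-q)h_t^{(0)}+qh_t^{(1)}$ and $\mathrm{MTE}=\Gamma$.

### 4.1 Nonparametric panels

**Assumption 4.1.** The $\zeta_i$ lie in a known compact set $\mathcal Z\subset\mathbb R^d$. The $h_t$ lie in a known class $\mathcal H$ of functions that are continuous on $\mathbb R^d\times[0,1]$ and $C^1$ on $\mathbb R^d\times(0,1)$. After identifying functions that agree on $\mathcal Z\times[0,1]$, the class is compact for the norm

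$$\sup_{\mathcal Z\times[0,1]}|h|+\sup_{\mathcal Z\times I_0}|\partial_qh|.$$

A Hölder ball of order greater than one qualifies. Call $\mathcal H$ *analytic* if each $h\in\mathcal H$ is real analytic in $q\in(0,1)$ and all its $q$-derivatives are jointly $C^1$. This covers the CKL model and the normal selection model with $C^1$ coefficients.

Let $(\widehat\zeta_i,\widehat h_t)$ minimize $|Y-[h_t(\zeta_i,\widehat P_{it})]|_{op}$ over $\mathcal Z^N\times\mathcal H^T$.

**Theorem 4.1.** Suppose (4.1) and Assumptions 2.1 and 4.1 hold, with $|Y-\mathbb EY|_{op}=o_P(1)$ and $|V|_{op}=o_P(1/\log m)$.

(i) If $p$ is $(2d+1)$-rich, then $\big|[\partial_q\widehat h_t(\widehat\zeta_i,\widehat P_{it})]-\mathrm{MTE}\big|_2=o_P(1)$.

(ii) If in addition $\mathcal H$ is analytic, then $\big|[\widehat h_t(\widehat\zeta_i,\iota)]-M^{(\iota)}\big|_2=o_P(1)$ for $\iota=0,1$.

(iii) For every $d$, there are two models of the form (1.1) that satisfy these assumptions with an analytic class and a $2d$-rich $p$, and have the same law of $(Y,\Upsilon)$. In one of them $\Gamma_{it}\equiv0$, and in the other $\Gamma_{it}\equiv1$.

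Local IV is therefore possible when neither the covariates nor the instruments are observed. The researcher need not know which dimensions of selection are excluded from the outcome. The count resembles Whitney's embedding bound: two competing models have $2d$ latent coordinates between them, and one further dimension separates them.

### 4.2 Inference

Suppose that

$$h_t(\zeta_i,q)=\sum_{j=0}^J\phi_j(q)M_{it}^{(j)},\qquad \phi_0=1-q,\quad\phi_1=q, \tag{4.2}$$

where $J$ is fixed and each $M^{(j)}$ has a factorization as in Section 2. The known functions $\phi_2,\dots,\phi_J$ are linearly independent, continuous on $[0,1]$, analytic on $(0,1)$, and zero at both endpoints. Normal selection corresponds to $\phi_2(q)=\int_0^q\Phi^{-1}(s)\,ds$.

Replace pairs by $(J+1)$-tuples, and put

$$D(q)=\operatorname{diag}(\phi_j(q)I_K)_{j\le J},\qquad \mathcal L_QA=\sum_j\phi_j(Q)\circ A^{(j)},\qquad W=(-w,w,0,\dots,0).$$

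Make two changes to the procedure. First, let $\widetilde P$ be the best rank-$R$ approximation of $\Upsilon$. Second, replace $D(\Upsilon_{it})$ everywhere, including inside $\mathcal L_\Upsilon$, by

$$\widehat D_{it}=D(\widehat P_{it})+\dot D(\widehat P_{it})(\Upsilon_{it}-\widehat P_{it}),$$

where a dot denotes a derivative.

**Theorem 4.2 (Feasible CLT).** Suppose (4.1), (4.2) and Assumption 2.1 hold, and that $p$ is $(2K(J+1)+1)$-rich. Let $P$ have known fixed rank $R$, with $\psi_R(P)\ge c\sqrt{NT}$. Suppose Assumption 3.1 holds for the tuple $M$ and this $D$. Suppose the cells are independent, and Assumption 3.2 holds for

$$\varepsilon_{it}=y_{it}-\mathbb Ey_{it}-\mathrm{MTE}_{it}V_{it}.$$

Then the conclusions of Theorem 3.3 hold. If $s_{\mathcal G}\ge m^{-1+a}$ for some $a>0$, so do those of Theorem 3.4.

## 5 Conclusion

In a low-rank panel, sufficiently varied treatment probabilities can take the place of exogeneity. Under the rank and dependence conditions above, individual and group effects admit normal inference at the usual rates, without an observed instrument or sample splitting.

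Three limitations remain. The limit theory needs strong factors of known rank. The nonparametric result gives no rate and no efficient algorithm. Finally, the constants in Step 1 are very large, so that step establishes polynomial complexity rather than a practical search. By (3.1), any $A\in\Theta$ with $|Y-\mathcal L_\Upsilon A|_{op}=o_P(1)$ can replace it in Theorem 3.4.

# APPENDIX

## A Identification

**Lemma A.1.** Let points $a_i,b_t$ in compact metric spaces have empirical laws converging to the laws of independent random elements $a,b$. Let $\varphi$ be continuous and $B=[\varphi(a_i,b_t)]$. Then $|B|_2^2\to\mathbb E\varphi(a,b)^2$. If $|B|_{op}\to0$, then $\varphi(a,b)=0$ almost surely.

*Proof.* The product empirical laws converge weakly, which gives the first claim. For continuous $g_1,g_2$,

$$\Big|(NT)^{-1}\sum_{i,t}g_1(a_i)B_{it}g_2(b_t)\Big|\le C|B|_{op}.$$

Hence $\mathbb E[\varphi(a,b)g_1(a)g_2(b)]=0$. Such products span a dense subspace of $L^2$. $\square$

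**Lemma A.2.** Let $p$ be $r$-rich with $r>k$. Let $a=(u,\xi)$ and $b$ be independent, where $u\sim\mu$, $\xi\in\mathbb R^k$, and $b$ has a component $v\sim\nu$. For each $b$, let $\varphi_b$ be $C^1$ on $\mathbb R^k\times(0,1)$. Suppose $\varphi_b(\xi,p(u,v))$ and $\partial_q\varphi_b(\xi,p(u,v))$ are measurable in $(a,b)$. If the first vanishes almost surely, so does the second.

*Proof.* Let $B$ be the set of $(a,b)$ where the first quantity is zero and the second is not. Fix $b_1,\dots,b_r$ and consider

$$\{(\xi,q_1,\dots,q_r):\ \varphi_{b_l}(\xi,q_l)=0\ne\partial_q\varphi_{b_l}(\xi,q_l)\ \text{ for all }l\}.$$

By the implicit function theorem, this set is covered by countably many graphs of $C^1$ maps from open subsets of $\mathbb R^k$ to $\mathbb R^r$. Since $k<r$, its projection on the $q$-coordinates is Lebesgue null.

By richness, for almost every $b_1,\dots,b_r$, the event that $(a,b_l)\in B$ for all $l$ has probability zero. Integrating over independent copies $b_l$ gives $\mathbb E[\mathbb P(B\mid a)^r]=0$. Thus $\mathbb P(B)=0$. $\square$

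**Lemma A.3.** Suppose Assumption 2.1 and Condition I hold. Let $\Delta^{(\iota)}_{it}=x_i^{(\iota)\prime}z_t^{(\iota)}$ for uniformly bounded vectors in $\mathbb R^{2K}$. If $|\mathcal L_P\Delta|_{op}\to0$ along a subsequence, then $|\Delta|_2\to0$ along it.

*Proof.* Pass to any further subsequence on which the empirical laws of $(u_i,x_i)$ and $(v_t,z_t)$ converge. By Lemma A.1, their independent limits satisfy

$$(1-p(u,v))\,x^{(0)\prime}z^{(0)}+p(u,v)\,x^{(1)\prime}z^{(1)}=0\quad\text{a.s.}$$

Represent $x=x(u,s)$ and $z=z(v,s')$, with $s,s'$ independent uniform variables that are independent of $(u,v)$. For almost every $(s,s')$, Condition I applies. Both inner products therefore vanish almost surely, and Lemma A.1 gives $|\Delta|_2\to0$. $\square$

**Proof of Proposition 3.2.** The identity in Condition I reads $\delta^{(0)}=p\,(\delta^{(0)}-\delta^{(1)})$. It therefore suffices to prove $\delta^{(0)}=\delta^{(1)}$ almost everywhere.

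(i) Apply Lemma A.2 with $\xi=(x^{(0)}(u),x^{(1)}(u))\in\mathbb R^{4K}$ and $\varphi=(1-q)x^{(0)\prime}z^{(0)}+qx^{(1)\prime}z^{(1)}$.

(ii) Suppose $\delta^{(0)}\ne\delta^{(1)}$ on a set of measure $\rho>0$. Draw $k=8K+1$ row types and $k$ column types independently. By Jensen's inequality applied twice, all $k^2$ pairs fall in this set with probability at least $\rho^{k^2}$.

On that event, the entries $p(u_j,v_l)=\delta^{(0)}/(\delta^{(0)}-\delta^{(1)})$ are fixed rational functions of $8Kk<k^2$ variables. These functions are algebraically dependent. Hence a fixed nonzero polynomial $\Psi$ vanishes at $[p(u_j,v_l)]$ with positive probability.

Now fix all $\bar u_j,\bar v_l$. The function $\Psi([\Lambda(\omega_{jl}+a_jb_l)])$ is real analytic in $(a,b)\in\mathbb R^{2k}$. If it is not identically zero, its zero set is null, and we have a contradiction.

As $x\to\infty$, $\log\Lambda(\omega-x)\sim-cx^\gamma$, with $\gamma=1$ for logit and $\gamma=2$ for probit. The functions $|a_jb_l|^\gamma$ are linearly independent polynomials on $\{a>0,b<0\}$. We can thus choose a point there at which their values are linearly independent over $\mathbb Q$. Along $(sa,b)$ with $s\to\infty$, distinct monomials of $\Psi$ then decay at distinct exponential rates. One monomial dominates, so the function is nonzero.

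For the additive probit, use the linearly independent polynomials $(a_j+b_l)^2$ on $\{a,b<0\}$, and move along $(sa,sb)$. $\square$

## B Local geometry and proof of Theorem 3.1

Under Assumption 3.1, the eigenvalues of $\beta^{(\iota)\prime}\beta^{(\iota)}/N$ and $F^{(\iota)\prime}F^{(\iota)}/T$ are bounded above and away from zero. Let $\Pi_A$ be the projector on the column space of $A$. In each arm, $\mathcal P_A^\perp Z=(I-\Pi_A)Z(I-\Pi_{A'})$.

For rank-$K$ pairs $A,B$ in a small fixed $|\cdot|_2$-neighborhood of $M$,

$$|(\mathcal P_A-\mathcal P_B)Z|_2\le C|A-B|_2|Z|_{op},\qquad |\mathcal P_A^\perp(B-A)|_2\le C|A-B|_2^2. \tag{B.1}$$

The first bound follows from $\|\Pi_A-\Pi_B\|_F=\sqrt2\,\|(I-\Pi_A)(B-A)B^+\|_F$. The second follows from $\mathcal P_A^\perp B=\mathcal P_A^\perp[(B-A)B^+(B-A)]$. Since the factor rows are bounded, we also have

$$|\Delta|_\infty\le Cm^{-1/2}\|\Delta\|_F\qquad(\Delta\in\mathbb T). \tag{B.2}$$

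Elements of $\mathbb T$ have the form $\Delta[x,z]$, with arms $x^{(\iota)}F^{(\iota)\prime}+\beta^{(\iota)}z^{(\iota)\prime}$. Always $|\Delta[x,z]|_2\le C(\|x\|_N+\|z\|_T)$. Conversely, take $x=\Delta F(F'F)^{-1}$ and $z'=(\beta'\beta)^{-1}\beta'\Delta(I-\Pi_F)$ in each arm. This represents any $\Delta\in\mathbb T$ with

$$\|x\|_N+\|z\|_T\le C|\Delta|_2. \tag{B.3}$$

For $Q$ with entries in $[0,1]$, define the row scores and Gram matrices

$$S^Q_{i\cdot}(Z)=\frac1T\sum_tD(Q_{it})f_tZ_{it},\qquad \Sigma^Q_{i\cdot}=\frac1T\sum_tD(Q_{it})f_tf_t'D(P_{it}).$$

Define $S^Q_{\cdot t}$ and $\Sigma^Q_{\cdot t}$ symmetrically. Then

$$S^Q_{i\cdot}(\mathcal L_P\Delta[x,z])=\Sigma^Q_{i\cdot}x_i+\frac1T\sum_tD(Q_{it})f_t\theta_i'D(P_{it})z_t, \tag{B.4}$$

and the last term is $O(\|z\|_T)$ uniformly in $i$. The column identity is symmetric. Also,

$$\frac{\langle\mathcal L_Q\Delta[x,z],Z\rangle}{NT}=\frac1N\sum_ix_i'S^Q_{i\cdot}(Z)+\frac1T\sum_tz_t'S^Q_{\cdot t}(Z).$$

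Thus $\mathcal P\mathcal L_Q^*Z=0$ exactly when all scores vanish. By (B.3),

$$|\mathcal P\mathcal L_Q^*Z|_2\le C\max_{i,t}\big(\|S^Q_{i\cdot}(Z)\|+\|S^Q_{\cdot t}(Z)\|\big). \tag{B.5}$$

**Lemma B.1.** Under Condition I and Assumptions 2.1 and 3.1, there is $\kappa>0$ such that $|\mathcal L_P\Delta|_2\ge\kappa|\Delta|_2$ on $\mathbb T$ for large $m$.

*Proof.* Otherwise, along a subsequence, some $\Delta=\Delta[x,z]$ satisfies (B.3), $|\Delta|_2=1$ and $|\mathcal L_P\Delta|_2\to0$. Put

$$\bar x_i=x_i-(\Sigma^P_{i\cdot})^{-1}S^P_{i\cdot}(\mathcal L_P\Delta),$$

and define $\bar z_t$ symmetrically. By (B.4), these vectors are uniformly bounded. By Cauchy–Schwarz, $\|x-\bar x\|_N+\|z-\bar z\|_T\le C|\mathcal L_P\Delta|_2\to0$.

Hence $|\Delta[\bar x,\bar z]|_2\to1$ and $|\mathcal L_P\Delta[\bar x,\bar z]|_{op}\to0$. This contradicts Lemma A.3. $\square$

**Proof of Theorem 3.1.** Since $Z\circ(xz')=\operatorname{diag}(x)Z\operatorname{diag}(z)$, we have

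$$|(\mathcal L_Q-\mathcal L_{\widetilde Q})A|_{op}\le C|Q-\widetilde Q|_{op}\qquad(A\in\Theta). \tag{B.6}$$

It follows that

$$|\mathcal L_P(A-M)|_{op}\le|Y-\mathcal L_\Upsilon A|_{op}+|\mathcal E|_{op}+C|V|_{op}. \tag{B.7}$$

(i) The criterion at $\check M$ is at most $|\mathcal E|_{op}$. Apply (B.7) and Lemma A.3.

(ii) Take a nonzero solution $\delta$ of the identity in Condition I. Rescale it and split its $2K$ coordinates into two halves. This gives $M,\widetilde M\in\Theta$ with $M_{it}-\widetilde M_{it}=\delta(u_i,v_t)$. For almost every draw of types, $\mathcal L_P(M-\widetilde M)=0$ with $P_{it}=p(u_i,v_t)$.

Generate independent Bernoulli treatments and independent standard normal shocks under $M$. The same data satisfy (2.1) under $\widetilde M$, with shocks $\mathcal E+V\circ(\Gamma-\widetilde\Gamma)$. These shocks are centered, sub-Gaussian and independent across cells. By the strong law,

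$$|\Gamma-\widetilde\Gamma|_2^2\to\int(\delta^{(1)}-\delta^{(0)})^2\,d(\mu\otimes\nu).$$

The limit is positive, because $\delta^{(1)}=\delta^{(0)}$ would force $\delta=0$.

(iii) Write $\Delta=A-M$. There is $\kappa_1>0$ with $|\mathcal L_P\Delta|_2\ge\kappa_1|\Delta|_2$ on all of $\Theta$. Near $M$, this follows from Lemma B.1 and (B.1). Away from $M$, it follows from Lemma A.3 and the boundedness of $\Theta$.

By Stone–Weierstrass, there is a matrix $P^\circ$ of bounded rank with $|P-P^\circ|_\infty\le\kappa_1/4$ for large $m$. Then $\mathcal L_{P^\circ}\Delta$ has rank at most a constant $R_0$. It lies within $\kappa_1|\Delta|_2/2$ of $\mathcal L_P\Delta$ in $|\cdot|_2$. The Eckart–Young theorem gives

$$\kappa_1|\Delta|_2\le|\mathcal L_P\Delta|_2\le\sqrt{R_0}\,|\mathcal L_P\Delta|_{op}+\kappa_1|\Delta|_2/2 .$$

Together with (B.7), this proves (3.1). $\square$

## C Important lemmas

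Index cells by $e,e'$, and write $e\simeq e'$ if they are equal or adjacent.

**Lemma C.1.** Suppose Assumption 3.2 holds. Let $Z,\widetilde Z\in\{\mathcal E,V\}$, and let all coefficients be nonrandom.

(i) $\sum_ea_eZ_e\prec(\sum_ea_e^2)^{1/2}$.

(ii) $\sum_{e,e'}a_{ee'}Z_e\widetilde Z_{e'}\prec(\sum_{e,e'}a_{ee'}^2)^{1/2}+\sum_{e\simeq e'}|a_{ee'}|$.

(iii) $|a\circ Z|_{op}\prec m^{-1/2}|a|_\infty$.

(iv) Under Assumption 3.1, $\|\mathcal P\mathcal L_Q^*(\mathcal L_\Upsilon-\mathcal L_P)\mathcal P\|\prec m^{-1/2}$ for nonrandom $Q$ with entries in $[0,1]$.

*Proof.* Color the cells with $\vartheta^2+1$ colors so that distinct cells within graph distance two have different colors. Each color class is an independent family. It suffices to treat one class, or one pair of classes, at a time.

Part (i) is then Hoeffding's inequality. Part (iii) follows because a matrix with independent, centered, uniformly sub-Gaussian entries has norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5).

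For (ii), bound the terms with $e\simeq e'$ using $|Z|_\infty|\widetilde Z|_\infty\prec1$. Two color classes induce a graph whose components have at most two cells and are mutually independent. The remaining sum thus has the form $\sum_{g\ne g'}a_{gg'}Z_g\widetilde Z_{g'}$, with independent pairs $(Z_g,\widetilde Z_g)$.

This sum is four times the average, over all subsets $S$ of components, of the sum over $g\in S$ and $g'\notin S$. For fixed $S$, apply the sub-Gaussian moment bound twice, with Minkowski's inequality in between. This bounds the $L^q$ norm by $Cq(\sum a_{gg'}^2)^{1/2}$. Take $q=\log n$.

For (iv), the operator is $\sum_eV_e\,a_e\otimes b_e$. Here $a_e=\mathcal P\mathcal L_Q^*E_e$ and $b_e=\mathcal P(-E_e,E_e)$, where $E_e$ is the indicator matrix of cell $e$. By (B.2), $a_e$ and $b_e$ have norm at most $Cm^{-1/2}$. The operators $\sum a_e\otimes a_e$ and $\sum b_e\otimes b_e$ are bounded. Hence each summand and both variance operators have norm at most $C/m$. As in Recht (2011), the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) bounds the tail at level $x\le1$, for each color, by $4NT\exp(-cmx^2)$. $\square$

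Call a random array $\xi$ **diffuse** if $|\xi|_\infty\prec m^{-1/2}$ and

$$\frac1T\sum_ta_{it}Z_{it}\xi_{it}\prec\frac1m,\qquad \frac1N\sum_ia_{it}Z_{it}\xi_{it}\prec\frac1m \tag{C.1}$$

for every row, column, $Z\in\{\mathcal E,V\}$ and bounded nonrandom $a$. A vector array is diffuse if its coordinates are. The property is preserved by sums, by bounded nonrandom multipliers, and by adding $O_\prec(1/m)$.

An array $\xi_{it}=\sum_{j,s}b_{it,js}\widetilde Z_{js}$ is diffuse if its nonrandom coefficients satisfy

$$|b_{it,js}|\le(\log n)^C\Big(\frac{1\{j=i\}}T+\frac{1\{s=t\}}N+\frac1{NT}\Big). \tag{C.2}$$

Indeed, up to logarithms, $\sum_{j,s}b_{it,js}^2\le C/m$, so Lemma C.1(i) bounds the entries. The row sum in (C.1) is a quadratic form whose squared coefficients sum to at most $C/(Tm)$. It has at most $(\vartheta+1)T$ terms with $e\simeq e'$, each with coefficient at most $C/(Tm)$. Lemma C.1(ii) applies. Columns are symmetric.

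Let $\bar P$ be the matrix $\widetilde P$ of (2.3) with $\Upsilon$ replaced by $P$. From now on, $Q=\chi(\bar P)$.

**Lemma C.2.** Under Assumption 2.1:

(i) $\max_iT^{-1}\sum_t(Q_{it}-P_{it})^2\to0$, and likewise for columns.

(ii) $|\widehat P-Q|_2\le C|V|_{op}/\alpha$.

(iii) If Assumption 3.2 also holds, then $\widehat P-Q$ is diffuse.

*Proof.* Put $X=\Upsilon/\sqrt{NT}$ and $G=(X'X+\alpha I)^{-1}X'$. Define $\bar X,\bar G$ in the same way from $P$.

(i) We have $P-\bar P=P\cdot\alpha(\bar X'\bar X+\alpha I)^{-1}$. The second factor is a contraction, and $\|P-\bar P\|\le\sqrt{\alpha NT}$.

Fix $\rho>0$. Compactness and full support give $c_\rho>0$ such that, for large $m$, every row of $P$ is within $\rho\sqrt T$ of at least $c_\rho N$ rows. Comparing a row with the average of those rows shows that each row of $P-\bar P$ has norm at most $(\rho+\sqrt{\alpha/c_\rho})\sqrt T$. Finally, $\chi$ is Lipschitz and fixes the entries of $P$ for large $m$. Columns are symmetric.

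(ii) The matrix $G$ is a block of the real part of $(\mathbb X-\mathrm i\sqrt\alpha I)^{-1}$, where $\mathbb X$ is the symmetric dilation of $X$. Thus $\|G\|\le\alpha^{-1/2}$, and the resolvent identity gives $\|G-\bar G\|\le|V|_{op}/\alpha$. Now use $\|X\|_F,\|\bar X\|_F\le1$ in

$$\frac{\widetilde P-\bar P}{\sqrt{NT}}=(X-\bar X)GX+\bar X(G-\bar G)X+\bar X\bar G(X-\bar X).$$

(iii) Decompose

$$\widetilde P-\bar P=\frac{\Upsilon(G-\bar G)\Upsilon}{\sqrt{NT}}+\big(V\bar G\bar X+\bar X\bar GV\big)+\frac{V\bar GV}{\sqrt{NT}}. \tag{C.3}$$

Entries of the first term are bounded by $\|G-\bar G\|\prec m^{-1/2}$. For row $i$, let $g=(a_{it}Z_{it})_{t\le T}$. Lemma C.1 gives $\|\Upsilon g\|\le\|Pg\|+\|V\|\|g\|\prec\sqrt{nT}$. The row sum in (C.1) is therefore

$$\prec\frac{\sqrt T\,m^{-1/2}\sqrt{nT}}{T\sqrt{NT}}=\frac1m .$$

Columns are symmetric, so the first term is diffuse.

The entries of $\bar G\bar X=\bar X'(\bar X\bar X'+\alpha I)^{-1}\bar X$ are at most $1/(\alpha T)$ in absolute value. Those of $\bar X\bar G$ are at most $1/(\alpha N)$. Hence the second term satisfies (C.2).

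The identity $\alpha\bar G=\bar X'-\bar X'\bar X\bar G$ bounds the entries of $\bar G$ by $2\alpha^{-2}(NT)^{-1/2}$. By Lemma C.1(ii), each entry of the third term is $O_\prec(1/m)$.

Finally, Taylor's theorem gives $\widehat P-Q=\dot\chi(\bar P)\circ(\widetilde P-\bar P)+O_\prec(1/m)$. $\square$

Part (i) and (B.3) imply, uniformly in $i$ and $t$,

$$\|(\mathcal L_Q-\mathcal L_P)\mathcal P\|\to0,\qquad \Sigma^Q_{i\cdot}-\Sigma^P_{i\cdot}\to0,\qquad \Sigma^Q_{\cdot t}-\Sigma^P_{\cdot t}\to0 . \tag{C.4}$$

**Lemma C.3.** Under the assumptions of Theorem 3.3, with probability $1-O(n^{-C_1})$ for every $C_1$, Step 1 examines $m^{o(1)}$ candidates and returns $A$ with $|A-M|_2\le C\eta$.

*Proof.* Work on the event that rows of $Y$ have norm at most $C\sqrt T$, columns have norm at most $C\sqrt N$, and $|\mathcal E|_{op}+|V|_{op}\le\eta$. It has the stated probability.

Truncating the singular value decomposition does not increase row or column norms. A volume bound in dimension $2\lceil\eta^{-2}\rceil$ therefore shows that there are $(\log m)^{o(1)}$ groups. This gives $m^{o(1)}$ candidates.

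Let $\pi$ permute units within their groups and periods within theirs. For $Z\in\{Y,\Upsilon\}$, we have $|Z-Z_\eta|_{op}\le\eta|Z|_2$ and $|Z_\eta^\pi-Z_\eta|_2\le4\eta$. Hence $|Z^\pi-Z|_{op}\le C\eta$.

Since $Y^\pi-\mathcal L_{\Upsilon^\pi}M^\pi=\mathcal E^\pi$, inequality (B.6) gives $|Y-\mathcal L_\Upsilon M^\pi|_{op}\le C\eta$. By (3.1), $|M^\pi-M|_2\le C\eta$ for every such $\pi$.

Now choose one representative uniformly from each group, and give its true factors to the whole group. Call the resulting pair $M^{\rm rep}$. Each entry of $M^{\rm rep}$ has the same law as the corresponding entry of $M^\pi$ for uniform $\pi$. Some choice of representatives thus has $|M^{\rm rep}-M|_2\le C\eta$.

Rounding its factors to the net gives a candidate with criterion at most $C\eta$. Apply (3.1) to the minimizing candidate. $\square$

## D Proofs of Theorems 3.3–3.5

### D.1 Proof of Theorem 3.3

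By Lemma B.1 and (C.4), the operator $\mathcal P\mathcal L_Q^*\mathcal L_P\mathcal P=H+o(1)$ has a bounded inverse on $\mathbb T$. Define

$$\mathcal K=(\mathcal P\mathcal L_Q^*\mathcal L_P\mathcal P)^{-1}\mathcal P\mathcal L_Q^* . \tag{D.1}$$

Thus $\mathcal KZ$ is the unique $\Delta\in\mathbb T$ for which all scores $S^Q$ of $Z-\mathcal L_P\Delta$ vanish.

**Step 1. The linear term is diffuse.** Suppose all scores of $Z$ have norm at most $\rho$. By (B.5) and (B.3), $\mathcal KZ=\Delta[x,z]$ with $\|x\|_N+\|z\|_T\le C\rho$. Equation (B.4) then gives

$$\max_i\|x_i\|+\max_t\|z_t\|\le C\rho. \tag{D.2}$$

Let $E_{js}$ be the indicator matrix of one cell. Let $x^\circ,z^\circ$ vanish except for

$$x_j^\circ=(\Sigma^Q_{j\cdot})^{-1}D(Q_{js})f_s/T,\qquad z_s^\circ=(\Sigma^Q_{\cdot s})^{-1}D(Q_{js})\theta_j/N .$$

By (B.4), all scores of $Z=E_{js}-\mathcal L_P\Delta[x^\circ,z^\circ]$ are $O(1/(NT))$. Also $\mathcal KE_{js}=\Delta[x^\circ,z^\circ]+\mathcal KZ$.

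Apply (D.2), multiply by $\varepsilon_{js}$, and sum over cells. We obtain $\Delta:=\mathcal K\mathcal E=\Delta[x,z]$, where the coordinates of $x_i$ and $z_t$ are linear forms satisfying (C.2). They are therefore diffuse.

**Step 2. The linear term nearly solves the sample equations.** Let $A^\star$ have factors $\theta^\star=\theta+x$ and $f^\star=f+z$. Then

$$|A^\star-M-\mathcal K\mathcal E|_\infty\prec1/m. \tag{D.3}$$

Put $R^\star=Y-\mathcal L_\Upsilon A^\star$. Entrywise,

$$R^\star=\mathcal E-\mathcal L_P\Delta-V\circ\gamma+O_\prec(1/m), \tag{D.4}$$

where $\gamma=\Delta^{(1)}-\Delta^{(0)}$ is diffuse. By Lemma C.2, $D(\widehat P_{it})f_t^\star=D(Q_{it})f_t+\xi_{it}$ with $\xi$ diffuse. Therefore

$$\frac1T\sum_tD(\widehat P_{it})f_t^\star R^\star_{it}=S^Q_{i\cdot}(\mathcal E-\mathcal L_P\Delta)-S^Q_{i\cdot}(V\circ\gamma)+\frac1T\sum_t\xi_{it}\varepsilon_{it}+O_\prec(1/m).$$

The first term is zero, and (C.1) bounds the next two. With the symmetric argument,

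$$\frac1T\sum_tD(\widehat P_{it})f_t^\star R_{it}^\star\prec\frac1m,\qquad \frac1N\sum_iD(\widehat P_{it})\theta_i^\star R_{it}^\star\prec\frac1m . \tag{D.5}$$

Let $Z^\star=\mathcal L_{\widehat P}^*R^\star$. Applying (B.5) at $A^\star$ gives $|\mathcal P_{A^\star}Z^\star|_2\prec1/m$. Since $|Z^\star-\mathcal L_Q^*\mathcal E|_\infty\prec m^{-1/2}$, Lemma C.1(iii) gives $|Z^\star|_{op}\prec m^{-1/2}$.

**Step 3. Contraction.** Work on an event where the preceding bounds hold. For a rank-$K$ pair $A$ near $M$, put

$$\Xi=A-A^\star,\qquad B_A=\mathcal P_A\mathcal L_{\widehat P}^*(\mathcal L_{\widehat P}-\mathcal L_\Upsilon)\mathcal P_A .$$

By (B.1), (C.4) and Lemmas C.1(iv) and C.2, uniformly in $A$,

$$\|\widehat H_A-H\|+\|B_A\|\le C|\Xi|_2+o(1).$$

The spaces $\mathbb T_A$ and $\mathbb T$ have the same dimension. Weyl's inequality thus gives $\widehat H_A\succeq\kappa^2/2$ on $\mathbb T_A$ when $|\Xi|_2$ is small. The normal equations for $\Delta_A$ give

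$$\Xi+\Delta_A=\mathcal P_A^\perp\Xi+\widehat H_A^{-1}\big(B_A\Xi-\mathcal P_A\mathcal L_{\widehat P}^*\mathcal L_\Upsilon\mathcal P_A^\perp\Xi+\mathcal P_AZ^\star\big).$$

By (B.1), $|\mathcal P_A^\perp\Xi|_2\le C|\Xi|_2^2$ and $|\mathcal P_AZ^\star|_2\le|\mathcal P_{A^\star}Z^\star|_2+C|\Xi|_2|Z^\star|_{op}$.

Rank-$K$ truncation at most doubles the distance to $A^\star$. Hence, when $|\Xi|_2$ is below a small constant, the next iterate satisfies

$$|A^{\rm new}-A^\star|_2\le\tfrac12|\Xi|_2+(\log n)^C/m .$$

Lemma C.3 places the first iterate in this neighborhood. The last iterate $\widetilde A$ therefore has $|\widetilde A-A^\star|_2\prec1/m$.

**Step 4. The two IV regressions.** Block diagonal matrices commute with $D(q)$. The output is thus unchanged by a change of basis for the loadings within either arm. We may take $\widetilde\beta=\widetilde AF^\star(F^{\star\prime}F^\star)^{-1}$ in each arm, so that $\|\widetilde\theta-\theta^\star\|_N\prec1/m$.

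By Lemma C.1(i), the matrix inverted for period $t$, divided by $N$, is $\widehat\Sigma_t=\Sigma^Q_{\cdot t}+O_\prec(m^{-1/2})$. It has a bounded inverse. Moreover,

$$\widehat f_t-f_t^\star=\widehat\Sigma_t^{-1}\frac1N\sum_iD(\widehat P_{it})\widetilde\theta_i\big\{R_{it}^\star+(\theta_i^\star-\widetilde\theta_i)'D(\Upsilon_{it})f_t^\star\big\}.$$

By (D.5) and Cauchy–Schwarz, $\max_t\|\widehat f_t-f_t^\star\|\prec1/m$. The same argument for rows gives $\max_i\|\widehat\theta_i-\theta_i^\star\|\prec1/m$.

Both bounds of the theorem now follow from (D.3) and Step 1. The operation count follows from Lemma C.3. $\square$

### D.2 Proof of Theorem 3.4

Write $s=s_{\mathcal G}$. By Lemma B.1, $\|\ell\|_F^2=\langle\mathcal PW,H^{-1}\mathcal PW\rangle\asymp s^2$. By (B.2), $|\ell|_\infty\le Cm^{-1/2}s$. By (C.4), the nonrandom matrix $\mathcal K^*W-\ell$ has Frobenius norm $o(s)$.

The absolute entries of $W$ sum to two, so Theorem 3.3 gives

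$$\widehat\tau-\tau=\langle\ell,\mathcal E\rangle+o_P(s). \tag{D.6}$$

Lyapunov's theorem gives the normal limit with variance $\mathcal V_{\mathcal G}\asymp s^2$.

For the variance estimator, let $H_Q=\mathcal P\mathcal L_Q^*\mathcal L_Q\mathcal P$ and $\ell^Q=\mathcal L_QH_Q^{-1}\mathcal PW$. Then $\|\ell^Q-\ell\|_F=o(s)$.

The uniform factor bounds in D.1 show that each column of $\Pi_{\widehat\beta}-\Pi_\beta$ and of $\Pi_{\widehat F}-\Pi_F$ has norm $O_\prec(1/m)$. Summing over the cells of $W$ gives $\|(\mathcal P_{\widehat M}-\mathcal P)W\|_F\prec1/m$.

The operators $\widehat H_{\widehat M}+\mathcal P_{\widehat M}^\perp$ and $H_Q+\mathcal P^\perp$ have bounded inverses and differ by $O_\prec(m^{-1/2})$. Thus

$$\|\widehat\ell-\ell^Q\|_F\prec m^{-1/2}s+1/m\le(m^{-1/2}+m^{-a})s .$$

The residuals differ from $\mathcal E$ by $O_\prec(m^{-1/2})$ entrywise, and $|\mathcal E|_\infty\prec1$. Hence

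$$\widehat{\mathcal V}_{\mathcal G}^{1/2}=\|\ell^Q\circ\mathcal E\|_F+o_P(s)=\|\ell\circ\mathcal E\|_F+o_P(s),$$

where the second equality uses Markov's inequality. Finally, $\|\ell\circ\mathcal E\|_F^2$ has mean $\mathcal V_{\mathcal G}$ and variance $O(s^4/m)$. $\square$

### D.3 Proof of Theorem 3.5

Let $\Delta_0=\sigma^2\mathcal V_{\mathcal G}^{-1/2}H^{-1}\mathcal PW$. Then

$$\langle W,\Delta_0\rangle=\mathcal V_{\mathcal G}^{1/2},\qquad\|\mathcal L_P\Delta_0\|_F=\sigma,\qquad\|\Delta_0\|_F=O(1).$$

Write $\Delta_0=\Delta[x,z]$ as in (B.3), so that $\|x\|_F\le CT^{-1/2}$ and $\|z\|_F\le CN^{-1/2}$. Let $M_h$ have factors $\theta+hx$ and $f+hz$. For fixed $h$ and large $m$, it lies in $\Theta$, and $\|M_h-M-h\Delta_0\|_F=O((NT)^{-1/2})$. Therefore

$$\tau_h=\tau+(h+o(1))\mathcal V_{\mathcal G}^{1/2}.$$

For a cell $e$, put $d_e=(\mathcal L_\Upsilon(M_h-M))_e$ and $\rho_e=\max_\iota|(M_h-M)^{(\iota)}_e|$. Then $\sum_e\rho_e^2=O(1)$ and $\max_e\rho_e\to0$. For $|b|\le1$,

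$$\mathbb E_0[(\varepsilon_e-d_e)\exp(b\varepsilon_e)]=b\sigma^2-\mathbb E_0d_e+O(b^2+|b|\rho_e).$$

By the intermediate value theorem, this function has a root $b_e=\sigma^{-2}\mathbb E_0d_e+O(\rho_e^2)$.

Define $\mathbb P_h$ by tilting the law of $(y_e,\Upsilon_e)$ in proportion to $\exp(b_e\varepsilon_e)$, independently over cells. Here $\varepsilon_e=(Y-\mathcal L_\Upsilon M)_e$ is a function of the observations.

Under $\mathbb P_h$, the entries of $Y-\mathcal L_\Upsilon M_h$ are centered and uniformly sub-Gaussian, so (2.1) holds with $M_h$. Propensities, variances and factor rows change by $o(1)$ uniformly. The assumptions are therefore preserved.

We have $\|b-h\mathcal V_{\mathcal G}^{-1/2}\ell\|_F\to0$ and $\log\mathbb E_0\exp(b_e\varepsilon_e)=\sigma^2b_e^2/2+O(|b_e|^3)$. Consequently,

$$\log\frac{d\mathbb P_h}{d\mathbb P_0}=hZ-\frac{h^2}2+o_P(1),\qquad Z=\frac{\langle\ell,\mathcal E\rangle}{\mathcal V_{\mathcal G}^{1/2}}\xrightarrow{D}\mathcal N(0,1).$$

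For such an expansion, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the risk in the statement below by the minimax risk for $h$ from one $\mathcal N(h,1)$ observation. That risk is one. The last assertion follows from (D.6) and Le Cam's third lemma. $\square$

## E Proofs for Section 4

**Proof of Theorem 4.1.** By Lemma C.2, $|\widehat P-P|_2=o_P(1)$. The functions $h$ and $\partial_qh$, for $h\in\mathcal H$, are uniformly bounded and equicontinuous on $\mathcal Z\times I_0$. We may therefore replace $\widehat P_{it}$ and $P_{it}$ by $p_{it}=p(u_i,v_t)$ in the criterion and in the conclusions. Comparing the minimizer with the truth gives

$$\big|[\widehat h_t(\widehat\zeta_i,p_{it})-h_t(\zeta_i,p_{it})]\big|_{op}=o_P(1).$$

It suffices to prove the conclusions for deterministic sequences along which this norm tends to zero.

Pass to a subsequence on which the empirical laws of $a_i=(u_i,\zeta_i,\widehat\zeta_i)$ and $b_t=(v_t,h_t,\widehat h_t)$ converge. Put $\xi=(\zeta,\widehat\zeta)\in\mathbb R^{2d}$ and

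$$\varphi_b(\xi,q)=\widehat h(\widehat\zeta,q)-h(\zeta,q).$$

By Lemma A.1, $\varphi_b(\xi,p(u,v))=0$ almost surely. By Lemma A.2, $\partial_q\varphi_b(\xi,p(u,v))=0$ almost surely. This derivative is continuous in $(a,b)$, so Lemma A.1 gives (i).

For (ii), apply Lemma A.2 successively to all $q$-derivatives. They are measurable as limits of difference quotients. Almost surely they all vanish at $q=p(u,v)$, so $\varphi_b(\xi,\cdot)$ vanishes on $(0,1)$ by analyticity. By continuity it vanishes at $0$ and $1$. Apply Lemma A.1 again.

For (iii), let $u=(u^1,u^2)$ and $v=(v^1,v^2)$ have uniform limit laws on $[0,1]^d\times[0,1]^d$. Put

$$p(u,v)=\frac14+\frac{u^{1\prime}v^1+u^{2\prime}v^2}{4d},$$

which is $2d$-rich. Let $\mathcal H$ consist of the affine functions of $(\zeta,q)$ with coefficients in $[-1,1]$. Draw independent Bernoulli treatments with these probabilities and independent standard normal $\varepsilon_{it}$.

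- The first model has $\zeta_i=u_i^1$, $M^{(0)}_{it}=1/4+u_i^{1\prime}v_t^1/(4d)$, effect $0$, and shock $\varepsilon_{it}$.
- The second has $\zeta_i=u_i^2$, $M^{(0)}_{it}=-u_i^{2\prime}v_t^2/(4d)$, effect $1$, and shock $\varepsilon_{it}-V_{it}$.

Both produce the same $(Y,\Upsilon)$. $\square$

**Proof of Theorem 4.2.** Write $\widehat{\mathcal L}$ for the operator that replaces $\mathcal L_\Upsilon$. We verify each input of D.1 and D.2, with $Q=P$.

*The instrument.* Let $G$ be the pseudoinverse of the rank-$R$ truncation of $X$, and let $\bar G=\bar X^+$. Then (C.3) holds with $\bar P=P$. For matrices of equal rank, $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$ (Wedin, 1973). Hence $\|G-\bar G\|\prec m^{-1/2}$.

The identities

$$\bar G\bar X=\bar X'(\bar X\bar X')^+\bar X,\qquad \bar X\bar G=\bar X(\bar X'\bar X)^+\bar X',\qquad \bar G=\bar X'(\bar G'\bar G\bar G')\bar X'$$

give the entry bounds $C/T$, $C/N$ and $C/\sqrt{NT}$. The proof of Lemma C.2(iii) now shows that $\widehat P-P$ is diffuse.

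*The regressors.* Taylor's theorem gives

$$\widehat D_{it}=D(P_{it})+\dot D(P_{it})V_{it}+\ddot D(P_{it})V_{it}(\widehat P_{it}-P_{it})+O_\prec(1/m). \tag{E.1}$$

The third term is $O_\prec(m^{-1/2})$ entrywise. Lemma C.1(iii) therefore gives

$$\sup_{A\in\Theta}|(\widehat{\mathcal L}-\mathcal L_P)A|_{op}\prec m^{-1/2}. \tag{E.2}$$

Lemma C.1(iv) holds for $\widehat{\mathcal L}$, with $b_e=\mathcal P(\dot\phi_j(P_e)E_e)_{j\le J}$ in its proof. The Gram matrix approximation in Step 4 of D.1 also follows from (E.1).

*Identification.* Suppose $\sum_j\phi_j(p)\delta^{(j)}=0$ almost everywhere, for kernels $\delta^{(j)}$ of rank at most $2K$. Apply Lemma A.2 repeatedly, with $k=2K(J+1)$. By analyticity, $\sum_j\phi_j(q)\delta^{(j)}(u,v)$ vanishes for all $q$, for almost every $(u,v)$. Linear independence gives $\delta^{(j)}=0$.

This is Condition I for tuples, so Lemmas A.3 and B.1 apply. Approximating each $\phi_j(p)$ by a kernel of finite rank, as in Theorem 3.1(iii), and using (E.2) gives

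$$|A-M|_2\le C|Y-\widehat{\mathcal L}A|_{op}+O_\prec(m^{-1/2})\qquad\text{uniformly on }\Theta .$$

*The initial estimate.* In Lemma C.3 we now have $|P^\pi-P|_2\le\sqrt{2R}\,|P^\pi-P|_{op}\le C\eta$. The $\phi_j$ are Lipschitz on $I_0$, and $|Y^\pi-\mathcal L_{P^\pi}M^\pi|_{op}\prec m^{-1/2}$. With (E.2), this gives $|Y-\widehat{\mathcal L}M^\pi|_{op}\le C\eta$. The rest of that proof is unchanged.

*The expansion.* By the definition of $\varepsilon_{it}$,

$$y_{it}=\theta_i'\{D(P_{it})+\dot D(P_{it})V_{it}\}f_t+\varepsilon_{it}.$$

Thus (E.1) gives (D.4) with the diffuse array

$$\gamma_{it}=x_i'\dot D(P_{it})f_t+\theta_i'\dot D(P_{it})z_t+\theta_i'\ddot D(P_{it})f_t\,(\widehat P_{it}-P_{it}).$$

Sections D.1 and D.2 use only these properties and the boundedness of the coefficients of $\widehat{\mathcal L}$. Their conclusions follow. $\square$
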